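# THE OPERATOR MODULUS OF CONTINUITY OF CONCAVE INDEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Index functions in general source conditions are often assumed to be operator monotone, in order to control their behavior under discretization. For every concave index function on the half-line we determine the operator modulus of continuity on nonnegative operators, up to universal constants, as a supremum of Besov integrals. We also give explicit upper and lower bounds in terms of second differences. These lead to a sharp smoothness condition. Given a concave modulus of continuity $\omega$, all concave functions on $[0,1]$ with $\omega$-continuous derivative are operator Lipschitz if and only if a certain series, indexed by the towers $2,2^2,2^{2^2},\dots$, converges.

*2020 Mathematics Subject Classification.* Primary 47A55; Secondary 47A52, 47B10, 65J20.

*Key words and phrases.* General source condition, concave index function, operator modulus of continuity, operator Lipschitz function.

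## 1. INTRODUCTION

This paper is concerned with the perturbation inequality

$$\|\varphi(S)-\varphi(T)\|\le M\varphi(\|S-T\|)\tag{1}$$

for nonnegative operators $S,T$ in Hilbert space. It enters the theory of ill-posed problems $Ax=y$ through *general source conditions* $x=\varphi(A^*A)v$. When only projected data $Qy$ are available, $A$ is replaced by $B=QA$, and (1) tells how far $\varphi(B^*B)v$ can be from $x$.

Mathé and Pereverzev [12, 13] secure (1), on bounded sets of operators, by taking $\varphi$ *operator monotone*. Functions which are operator monotone on the whole half-line obey (1) with $M=1$; see [4]. This requirement is severe, since it forces $\varphi$ to be analytic. The other property used in [13], that $\varphi(t)/t$ is almost decreasing, is shared by all concave index functions. We therefore ask which concave functions obey (1), and what replaces its right-hand side for the others.

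Concavity alone is not enough: by Kato's example [10], the function $\min(t,1)$ violates (1). The closest earlier work is due to Aleksandrov and Peller. Write $\Omega_\varphi(\delta)$ for the supremum of the left-hand side of (1) over $\|S-T\|\le\delta$. For concave index functions they prove in [1] and [2], respectively, that

$$\Omega_\varphi(\delta)\le C\int_1^\infty\frac{\varphi(\delta t)}{t^2}\,dt,\qquad \Omega_\varphi(\delta)\le C\int_e^\infty\frac{\varphi(\delta t)}{t^2\log t}\,dt.\tag{2}$$

These bounds even hold for all self-adjoint operators, if $\varphi$ is extended by zero. They also show in [2] that a single corner has a modulus of the exact order $\delta\log\log(1/\delta)$ on a bounded interval. The bounds (2) see only the growth of $\varphi$, so they cannot distinguish $\min(t,1)$ from the operator monotone function $t/(1+t)$. Conditions on local smoothness go back to Peller [16]; for instance, a Dini continuous derivative makes a function operator Lipschitz on a bounded interval. See [3] for a survey.

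We obtain three results. The first, Theorem 1, determines $\Omega_\varphi(\delta)$ up to universal constants for every concave index function on $[0,\infty)$, and thus characterizes those which obey (1). The formula is a supremum, over discrete probability measures, of a Besov integral of the divided difference. It implies that concave functions cannot compensate for each other: $\Omega_{\varphi_1+\varphi_2}$ is comparable to $\Omega_{\varphi_1}+\Omega_{\varphi_2}$.

The second, Theorem 2, gives upper and lower bounds which involve only second differences of $\varphi$. They do not always match. However, if $\varphi$ is affine on $[a,\infty)$, their ratio is at most a multiple of $1+\log^*(a/\delta)$, where $\log^*$ is the iterated logarithm.

The third shows that the upper bound is sharp on classes with a prescribed modulus of continuity of $\varphi'$ (Theorems 3 and 4). Put $\tau_0=1$ and $\tau_{k+1}=2^{\tau_k}$, and let $\omega$ be a concave modulus of continuity. Then all concave functions on $[0,1]$ with $|f'(x)-f'(y)|\le\omega(|x-y|)$ are operator Lipschitz if and only if

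$$\sum_{k\ge2}\ \sup_{\tau_k\le 1/r<\tau_{k+1}}\omega(r)\log\log\frac1r<\infty.\tag{3}$$

This is far weaker than the Dini condition. All results on moduli concern the operator norm, and functions which are neither concave nor convex are not treated.

Section 2 reduces the problem to trace norms of divided differences. Section 3 contains the formula for the modulus; it rests on a principle for triangular matrices which is proved in the Appendix. The explicit bounds are derived in Section 4, and their optimality is the subject of Section 5.

## 2. SETUP

Logarithms are to base 2. The letters $c,C$ denote positive universal constants, and $\asymp$ means equivalence up to such constants.

**2.1. Index functions.** A *concave index function* is a continuous concave function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$. It is nondecreasing and subadditive, and $0\le\varphi'(x+)\le\varphi(\delta)/\delta$ for $x\ge\delta$.

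**Definition 1.** The *operator modulus of continuity* of $\varphi$ is

$$\Omega_\varphi(\delta):=\sup\{\|\varphi(S)-\varphi(T)\|:\ S,T\ge0\text{ bounded},\ \|S-T\|\le\delta\}.$$

We call $\varphi$ *stable* if (1) holds, that is, if $\Omega_\varphi\le M\varphi$ for some $M<\infty$.

Scalar operators show that $\Omega_\varphi\ge\varphi$.

*Remark 1.* Discretization produces the worst perturbations. Consider the supremum of $\|\varphi(A^*A)-\varphi(B^*B)\|$ over all $A$ and all orthogonal projections $Q$ with $\|(I-Q)A\|\le\eta$, where $B=QA$. It lies between $\Omega_\varphi(\eta^2)/2$ and $\Omega_\varphi(\eta^2)$. Indeed, every ordered pair $S\ge T$ arises from $Ax=(T^{1/2}x,(S-T)^{1/2}x)$, and a general pair may be compared with $T+(S-T)_+$.

Instability need not spoil convergence rates. For the bias of Tikhonov regularization, the bound $\varphi(t)\le\varphi(\beta)(t+\beta)/\beta$ with $\beta=\alpha+\eta^2$ gives $\|\alpha(\alpha I+B^*B)^{-1}\varphi(A^*A)\|\le2\varphi(\beta)$ directly. Our subject is the sensitivity of $\varphi(A^*A)$ itself.

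**2.2. Divided differences.** For a continuous function $f$ with a right derivative, let

$$f^{[1]}(x,y):=\frac{f(x)-f(y)}{x-y},\qquad f^{[1]}(x,x):=f'(x+).$$

If $f$ is convex, this kernel is nondecreasing in each variable.

A *weight* is a probability measure $\mu$ on $\mathbb R$ with finite support. Kernels act as integral operators on $L^2(\mu)$. We write $\|K\|_{1,\mu}$ for the trace norm, which is that of the matrix $(\sqrt{\mu_x}K(x,y)\sqrt{\mu_y})$.

Two elementary facts will be used. For mutually orthogonal projections $\Delta_j$,

$$\sum_j\|\Delta_jK\Delta_j\|_{1,\mu}\le\|K\|_{1,\mu}.\tag{4}$$

Next, suppose that a set $I$ is divided into parts. Let $\Pi$ project onto the functions which vanish off $I$ and are constant on each part, and let $\Delta$ project onto those among them with mean zero. Since $\Pi-\Delta$ has rank at most one,

$$\|\Pi(K-s)\Pi\|_{1,\mu}\le\|\Delta K\Delta\|_{1,\mu}+2w\mu(I)\tag{5}$$

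for every constant $s$ such that $|K-s|\le w$ on $I\times I$.

The following reduction is known; compare [2, Section 5] and [3]. We include its short proof.

**Lemma 1.**

(a) *If the bounded self-adjoint operators $S,T$ have spectra in a closed set $F$, then*
$$\|f(S)-f(T)\|\le2\|S-T\|\sup_\mu\|f^{[1]}\|_{1,\mu},$$
*where $\mu$ runs over the weights on $F$.*

(b) *Let the support of a weight $\mu$ be $\delta$-separated, and let $|f'(x+)|\le L$ there. Then there are symmetric matrices $S,T$ with spectrum $\operatorname{supp}\mu$ such that $\|S-T\|\le\delta$ and*
$$\|f(S)-f(T)\|\ge\frac{\delta}{16}\big(\|f^{[1]}\|_{1,\mu}-L\big).$$

*Proof.* (a) By approximation we may assume that the spectra are finite, with spectral projections $E_x$ and $F_y$. For unit vectors $u,v$ put $u_x=\|E_xu\|$ and $v_y=\|F_yv\|$. Then

$$\langle(f(S)-f(T))v,u\rangle=\sum_{x,y}f^{[1]}(x,y)\langle(S-T)F_yv,E_xu\rangle=\sum_{x,y}u_xf^{[1]}(x,y)v_yV_{xy}$$

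with a matrix $V$ of norm at most $\|S-T\|$. The claim follows on taking $\mu_x=(u_x^2+v_x^2)/2$.

(b) Choose a symmetric matrix $V$ with $\|V\|\le1$ and $\|f^{[1]}\|_{1,\mu}=\sum f^{[1]}(x,y)\sqrt{\mu_x\mu_y}\,V_{xy}$. Let $T=\operatorname{diag}(x)$. Put $R_{xy}=V_{xy}/(x-y)$ for $x\ne y$, and $R_{xx}=0$.

By [2, Corollary 3.3], some function of $L^1$-norm at most $2/\delta$ has a Fourier transform which vanishes at $0$ and equals $1/x$ for $|x|\ge\delta$. Hence $\|R\|\le2/\delta$. Moreover, $R$ is skew-symmetric, $\|[T,R]\|\le2$, and $\|[f(T),R]\|\ge\|f^{[1]}\|_{1,\mu}-L$.

Put $S=e^{-\delta R/8}Te^{\delta R/8}$, so that $\|S-T\|\le\delta/4$. Expanding $f(S)$ in iterated commutators gives

$$\|f(S)-f(T)\|\ge\frac\delta8\|[f(T),R]\|\Big(1-\sum_{j\ge2}\frac{2^{1-j}}{j!}\Big)\ge\frac\delta{16}\|[f(T),R]\|.\qquad\square$$

## 3. THE MODULUS OF A CONCAVE FUNCTION

Smoothness of order $1/2$ in one variable is a classical sufficient condition for a kernel to be of trace class; see [6]. We shall show that, for divided differences of concave functions, the corresponding estimate can be reversed, provided that distances are measured by the weight.

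**3.1. An abstract principle for staircases.** Let $q:(0,1)\to\mathbb R$ be the quantile function of a weight $\mu$, and put

$$\mathcal B_\mu(K):=\int_0^1\!\!\int_0^1\frac{\|K(q(s),\cdot)-K(q(s'),\cdot)\|_{L^2(\mu)}}{|s-s'|^{3/2}}\,ds\,ds'.$$

We also use the *rectangle norm*

$$\|K\|_{\square,\mu}:=\inf\sum_j|c_j|\sqrt{\mu(I_j)\mu(J_j)}.$$

The infimum is over all representations $K=\sum_jc_j1_{I_j}\otimes1_{J_j}$ on $(\operatorname{supp}\mu)^2$ with intervals $I_j,J_j$. Clearly $\|K\|_{1,\mu}\le\|K\|_{\square,\mu}$.

**Lemma 2.** *Every kernel satisfies $\mathcal B_\mu(K)\le16\|K\|_{\square,\mu}$ and $\|K\|_{1,\mu}\le\max|K|+\mathcal B_\mu(K)$.*

*Proof.* For an interval $I$, the set $q^{-1}(I)$ is an interval of length $\mu(I)$. Integration gives $\mathcal B_\mu(1_I\otimes1_J)\le16\sqrt{\mu(I)\mu(J)}$, which proves the first bound.

For the second, expand $s\mapsto K(q(s),\cdot)$ in the Haar basis. This writes $K$ as a sum of rank-one terms, and the constant term contributes at most $\max|K|$. Consider a dyadic interval $U$ with halves $U_-,U_+$. The norm of its coefficient is at most twice the part of the integral $\mathcal B_\mu(K)$ taken over $U_-\times U_+$. These squares are disjoint and lie in $\{s<s'\}$. $\square$

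**Definition 2.** Let $X,Y$ be the parts of $\operatorname{supp}\mu$ in two disjoint intervals. Let $\prec$ be a linear order on $X\cup Y$ whose restriction to each of $X,Y$ is the natural order or its reverse. The indicator $H$ of $\{(x,y)\in X\times Y:x\prec y\}$ is called a *staircase*.

**Proposition 1.** *Every staircase satisfies $\|H\|_{\square,\mu}\le8e\|H\|_{1,\mu}$.*

The proof is given in the Appendix.

**3.2. The dyadic model.** Let $k_t$ be the divided difference of $(x-t)_+$. It equals $0$ if $x,y<t$, it equals $1$ if $x,y\ge t$, and

$$k_t(x,y)=\frac{y-t}{y-x}\qquad\text{for }x<t\le y.$$

For a finite positive measure $\nu$ of total mass $|\nu|$, put $K_\nu=\int k_t\,d\nu(t)$. Up to an additive constant, this is the divided difference of a convex function with second derivative $\nu$.

In this subsection $\nu$ has a bounded density on $[0,1]$, $g(x)=\nu((-\infty,x])$, and $\mu$ is a weight on $[0,1]$. We use a randomly shifted grid, as in [14]. For $u\in(0,1)$, the *dyadic intervals* are those obtained from $[u-1,u+1)$ by repeated halving. For $x\ne y$, let $\zeta(x,y)$ be the midpoint of the smallest dyadic interval containing both points, and let $\zeta(x,x)=x$. Our model for $K_\nu$ is

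$$\tilde K(x,y):=g(\zeta(x,y)).$$

**Lemma 3.** *There is a shift $u$ for which $\|K_\nu-\tilde K\|_{\square,\mu}\le C|\nu|$.*

*Proof.* Let $u$ be uniformly distributed, and let $\tilde k_t$ be the indicator of $\{\zeta\ge t\}$. Then $\tilde K=\int\tilde k_t\,d\nu(t)$. It suffices to show that $\mathbf E\|k_t-\tilde k_t\|_{\square,\mu}\le C$ for $t\in[0,1]\setminus\operatorname{supp}\mu$.

The two kernels are symmetric, and they agree when $x,y$ are on the same side of $t$. For $i,j\ge0$ put

$$X_i=\{x:2^{-i-1}<t-x\le2^{-i}\},\qquad Y_j=\{y:2^{-j-1}<y-t\le2^{-j}\}.$$

On $X_i\times Y_j$ we compare both kernels with the constant $s_{ij}$, which is $1$ if $j<i$ and $0$ otherwise.

In the variables $2^i(t-x)$ and $2^j(y-t)$, the function $k_t-s_{ij}$, its first derivatives and its mixed second derivative are bounded by $C2^{-|i-j|}$. Thus it is a mixture of indicators of subrectangles, with coefficients of total variation at most $C2^{-|i-j|}$.

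To treat $\tilde k_t$, let $n(x)$ be the least $n\ge0$ for which $u+2^{-n}\mathbb Z$ has a point between $x$ and $t$. Almost surely, for $x<t<y$ in the support, $\tilde k_t(x,y)=1$ if $n(y)<n(x)$, and otherwise $n(x)<n(y)$ and $\tilde k_t(x,y)=0$. On $X_i$ the function $n$ is at most $i+1$ and changes its value at most once. The same holds on $Y_j$, with the bound $j+1$. So $\tilde k_t-s_{ij}$ is a signed sum of at most four indicators of subrectangles.

If $j\ge i$, this sum vanishes unless $u+2^{-i}\mathbb Z$ meets $(t,t+2^{-j}]$, which has probability $2^{i-j}$. The case $j<i$ is symmetric. Therefore

$$\mathbf E\|k_t-\tilde k_t\|_{\square,\mu}\le C\sum_{i,j}2^{-|i-j|}\sqrt{\mu(X_i)\mu(Y_j)}\le C.\qquad\square$$

Fix this shift. Let $I$ be a dyadic interval with $\nu(I)>0$. Starting from $I_1=I$, let $I_{i+1}$ be the half of $I_i$ whose mass exceeds $\nu(I)/2$, as long as there is one. This gives a finite *path* $I_1\supset\dots\supset I_n$. The intervals $I_i\setminus I_{i+1}$, $i<n$, and the two halves of $I_n$ are the *cells* of $I$. They partition $I$, and each has mass at most $\nu(I)/2$.

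Let $\mathcal G$ consist of $[u-1,u+1)$, its cells of positive mass, their cells of positive mass, and so on. Intervals of the $a$-th generation are disjoint and have mass at most $2^{-a}|\nu|$. Hence

$$\sum_{I\in\mathcal G}\nu(I)\mu(I)\le2|\nu|.\tag{6}$$

Given $I\in\mathcal G$, let $X$ and $Y$ be the parts of $I$ to the left and to the right of $I_n$. For $x\in I_i\setminus I_{i+1}$ write $i(x)=i$. Then the indicator $H_I$ of $\{(x,y)\in X\times Y:i(x)<i(y)\}$ is a staircase.

**Proposition 2.** *With $\Sigma:=\sum_{I\in\mathcal G}\nu(I)\|H_I\|_{1,\mu}$ we have*

$$\|K_\nu\|_{\square,\mu}\le C(|\nu|+\Sigma)\qquad\text{and}\qquad\Sigma\le C(|\nu|+\|K_\nu\|_{1,\mu}).$$

*Proof.* By Lemma 3 we may replace $K_\nu$ by $\tilde K$. For $I\in\mathcal G$ define a kernel $G_I$, supported on $I\times I$, as follows. It equals $\tilde K(x,y)-g(\inf I)$ if $x,y$ lie in different cells, and $g(\inf\sigma)-g(\inf I)$ if they lie in the same cell $\sigma$. By telescoping, $\tilde K=\sum_IG_I$.

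Fix $I$ and write $w=\nu(I)$. For $x\in X\cup Y$, let $a(x)$ be the value of $g-g(\inf I)$ at the midpoint of $I_{i(x)}$. The function $a$ is nondecreasing with values in $[0,w]$, and

$$a(y)-a(x)\ge\nu(I_n)>w/2\qquad(x\in X,\ y\in Y).\tag{7}$$

On $X\times Y$ we have

$$G_I(x,y)=a(y)-G_I^0(x,y),\qquad G_I^0(x,y):=(a(y)-a(x))H_I(x,y).$$

Away from the squares $\sigma\times\sigma$, the kernel $G_I$ equals $a(\min(x,y))$ on $X\times X$ and $a(\max(x,y))$ on $Y\times Y$. It equals $a(x)$ on $(X\cup Y)\times I_n$. By slicing into level sets, each of these pieces has rectangle norm at most $Cw\mu(I)$. The same bound holds for $a(y)$ on $X\times Y$, for the four constant blocks in $I_n\times I_n$, and for the sum of the corrections on the squares $\sigma\times\sigma$.

Slicing also gives $\|G_I^0\|_{\square,\mu}\le2w\|H_I\|_{\square,\mu}$. By Proposition 1 and symmetry,

$$\|G_I\|_{\square,\mu}\le Cw\big(\mu(I)+\|H_I\|_{1,\mu}\big).$$

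Together with (6), this proves the first bound.

For the second, write

$$H_I(x,y)=\int_0^\infty e^{sa(x)}G_I^0(x,y)e^{-sa(y)}\,ds.$$

By (7), this yields $w\|H_I\|_{1,\mu}\le2\|G_I^0\|_{1,\mu}$. Let $\Pi_I,\Delta_I$ be the projections in (5) for the division of $I$ into cells. On $X\times Y$, the kernel $G_I$ agrees with that of $\Pi_I(\tilde K-g(\inf I))\Pi_I$. Hence

$$\|G_I^0\|_{1,\mu}\le\|\Delta_I\tilde K\Delta_I\|_{1,\mu}+3w\mu(I).$$

The projections $\Delta_I$ are mutually orthogonal, so (4) and (6) complete the proof. $\square$

**3.3. The formula.** We can now state the first main result.

**Theorem 1.**

(a) *Let $f$ be convex or concave on an open interval containing the support of a weight $\mu$, and let $|f'(x+)|\le L$ on this support. Then*
$$\|f^{[1]}\|_{1,\mu}\le L+\mathcal B_\mu(f^{[1]})\le C\big(L+\|f^{[1]}\|_{1,\mu}\big).$$

(b) *For every concave index function $\varphi$ and every $\delta>0$,*
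$$\Omega_\varphi(\delta)\asymp\varphi(\delta)+\delta\sup_\mu\mathcal B_\mu(\varphi^{[1]}),$$
*where $\mu$ runs over the weights on $\{\delta,2\delta,3\delta,\dots\}$. In particular, $\varphi$ is stable if and only if this supremum is $O(\varphi(\delta)/\delta)$, uniformly in $\delta$.*

*Proof.* (a) The first inequality is in Lemma 2. For the second we may assume that $f$ is convex and, after an affine change of variable, that $\operatorname{supp}\mu\subset(0,1)$. Let $x_0,x_1$ be the extreme points of the support. Then $f^{[1]}=f'(x_0+)+K_\nu$ on the support, where $\nu$ is the restriction of $f''$ to $(x_0,x_1]$, and $|\nu|\le2L$.

Convolve $\nu$ with the uniform distribution on $[-\varepsilon,0]$. The result has a bounded density, and its kernel tends to $K_\nu$ pointwise as $\varepsilon\to0$. Now apply Proposition 2 and Lemma 2.

(b) Put $L=\varphi(\delta)/\delta$. Given $S,T\ge0$ with $\|S-T\|\le\delta$, apply to both the function $x\mapsto\delta(\lfloor x/\delta\rfloor+1)$. The new operators are at distance at most $2\delta$, and each of $\varphi(S),\varphi(T)$ changes by at most $\varphi(\delta)$. So Lemma 1(a) and part (a) give the upper bound. The lower bound follows from part (a), Lemma 1(b) and $\Omega_\varphi\ge\varphi$. $\square$

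**Corollary 1.** *Any two concave index functions satisfy $\Omega_{\varphi_1+\varphi_2}\asymp\Omega_{\varphi_1}+\Omega_{\varphi_2}$.*

*Proof.* The increments of $\varphi_1^{[1]}$ and $\varphi_2^{[1]}$ in the first variable have the same sign. Hence

$$\mathcal B_\mu(\varphi_i^{[1]})\le\mathcal B_\mu\big((\varphi_1+\varphi_2)^{[1]}\big),\qquad i=1,2,\tag{8}$$

and Theorem 1(b) applies. The other direction is the triangle inequality. $\square$

## 4. BOUNDS IN TERMS OF SECOND DIFFERENCES

We now remove the supremum over weights.

**4.1. The scale of towers.** Recall that $\tau_0=1$ and $\tau_{k+1}=2^{\tau_k}$, and let $\log^*s=\min\{k:\tau_k\ge s\}$. For $0<r\le1/4$ put $\ell(r)=\log\log(1/r)$. We divide these values of $r$ into the *blocks*

$$\mathcal R_k:=\{r:\tau_k\le\ell(r)<\tau_{k+1}\}=\{r:\tau_{k+2}\le1/r<\tau_{k+3}\},\qquad k\ge0.$$

For a nonnegative function $\omega$ and $\varepsilon\ge0$, let

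$$m_k(\omega,\varepsilon):=\sup\{\omega(r)\ell(r):r\in\mathcal R_k,\ r\ge\varepsilon\},$$

where the supremum of the empty set is zero. Thus (3) says that $\sum_km_k(\omega,0)<\infty$.

We measure the smoothness of $\varphi$ on $[t,\infty)$ by

$$\omega_t(r):=\sup_{x\ge t}D_\varphi(x,rt),\qquad D_\varphi(x,h):=\frac{2\varphi(x)-\varphi(x+h)-\varphi(x-h)}h.$$

**Theorem 2.** *For every concave index function $\varphi$ and every $\delta>0$,*

$$c\Big(\varphi(\delta)+\delta\sup_{t>0}\max_km_k(\omega_t,\delta/t)\Big)\le\Omega_\varphi(\delta)\le C\Big(\varphi(\delta)+\delta\sup_{t>0}\sum_km_k(\omega_t,\delta/t)\Big).$$

If $\varphi$ is affine on $[a,\infty)$, then $\omega_t=0$ for $t\ge4a/3$, and each sum has at most $\log^*(a/\delta)$ nonzero terms.

**4.2. The upper bound.** Towers appear for the following reason. A path can contribute much more than its mass only if it is exponentially long. Most cells of such a path are exponentially light, so the next large contribution needs a path which is longer by another exponential.

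**Proposition 3.** *Let $\nu$ have a bounded density on $[0,1]$, and suppose that $\nu(J)\le\omega(|J|)$ for all intervals of length at most $1/4$. Then every weight $\mu$ on $[0,1]$ satisfies*

$$\|K_\nu\|_{1,\mu}\le C\Big(|\nu|+\sum_km_k(\omega,0)\Big).$$

*Proof.* Write $m_k=m_k(\omega,0)$, and normalize so that $|\nu|+\sum m_k=1$. By Proposition 2 it suffices to show that $\Sigma\le C$.

We first estimate one staircase, using the alphabetic code of [8]. Let $I\in\mathcal G$ have a path of length $n$, and assign to its cells the probabilities

$$p_\sigma=\frac12\Big(\frac1{n+1}+\frac{\nu(\sigma)}{\nu(I)}\Big).$$

Divide $[0,1)$ into intervals of lengths $p_\sigma$, in the order in which the cells leave the path. For $x\in\sigma$, let $z(x)$ be the midpoint of the interval assigned to $\sigma$. On $X\times Y$,

$$H_I(x,y)=\sum_U1_{U_-}(z(x))\,1_{U_+}(z(y)),$$

where $U$ runs over the standard dyadic subintervals of $[0,1)$ which contain at least two such midpoints. The term with index $U$ has trace norm at most $\mu\{x\in I:z(x)\in U\}$. The midpoint assigned to $\sigma$ lies in at most $\log(4/p_\sigma)$ of these intervals. Therefore

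$$\|H_I\|_{1,\mu}\le\sum_\sigma\mu(\sigma)\Big(4+\min\Big\{\log n,\log\frac1{\nu(\sigma)}\Big\}\Big).$$

Now fix $x$, and consider the intervals of $\mathcal G$ which contain it. Let $w_a\le2^{-a}$ be their masses and $n_a$ the lengths of their paths, $a=0,1,\dots$. If the sequence ends, the next mass is taken to be zero. In view of (6), it remains to bound $\sum_ac_a$ uniformly in $x$, where

$$c_a:=w_a\min\{\log n_a,\log(1/w_{a+1})\}.$$

Call $a$ *expensive* if $n_a\ge4$ and $c_a>\sqrt{w_a}$. The other indices contribute at most $C$.

Let $a$ be expensive, and let $r_a$ be the length of the last interval of its path. Then $r_a\le2^{2-n_a}$, so $\log n_a\le2\ell(r_a)$. Also $w_a\le2\omega(r_a)$. If $r_a\in\mathcal R_k$, it follows that

$$c_a\le4m_k\qquad\text{and}\qquad w_a\le2/\tau_k.$$

Put $v_a=w_a^{-1/2}$. The last bound and the definition of an expensive index give

$$\sqrt{\tau_k/2}\le v_a<2\tau_{k+1},\qquad v_b>2^{v_a/2}\quad\text{for all }b>a.$$

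Suppose that three expensive indices $10\le a<b<d$ belong to the same block $\mathcal R_k$. Then $v_a\ge32$, whence $v_b>4v_a^2+2\ge2\tau_k+2$. This gives $v_d>2\tau_{k+1}$, which is impossible. So each block has at most twelve expensive indices, and their total contribution is at most $48\sum m_k$. $\square$

*Proof of the upper bound in Theorem 2.* Put $L=\varphi(\delta)/\delta$ and $\varphi_\delta(x)=\delta^{-1}\int_x^{x+\delta}\varphi$. Since $0\le\varphi_\delta-\varphi\le\varphi(\delta)$, Lemma 1(a) reduces the task to bounding $\|\varphi_\delta^{[1]}\|_{1,\mu}$ for weights on $[0,\infty)$.

Let $\nu=-\varphi''$ on $(0,\infty)$. The measure $-\varphi_\delta''$ has density $\nu((x,x+\delta])/\delta$ and mass at most $L$. For $t\in2^{\mathbb Z}$, let $\nu^t$ be its restriction to $[t,2t)$. Then $\varphi_\delta^{[1]}=L-\sum_tK_{\nu^t}$.

We localize each term to $B_t=[t/2,4t)$. Let $s\in[t,2t)$. Outside $B_t\times B_t$, the kernel $k_s$ consists of the indicator of $[s,\infty)^2\setminus[s,4t)^2$, of the series

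$$\frac{y-s}y\sum_{i\ge0}\Big(\frac xy\Big)^i\quad\text{on }[0,t/2)\times[s,\infty)\text{ and on }[t/2,s)\times[4t,\infty),$$

and of the transposes of the last two pieces. Each of these five pieces has trace norm at most $2$. Every point lies in at most three intervals $B_t$. Hence

$$\|\varphi_\delta^{[1]}\|_{1,\mu}\le11L+3\sup_t\sup_{\mu'}\|K_{\nu^t}\|_{1,\mu'},$$

where $\mu'$ runs over the weights on $B_t$.

We apply Proposition 3 after rescaling $[0,4t]$ to $[0,1]$. For this we need a bound $\omega(r)$ for the $\nu^t$-mass of intervals of length $4tr$. If $t<4\delta$, the density of $\nu^t$ is at most $\varphi(t)/(t\delta)\le4L/t$. We may then take $\omega(r)=16Lr$, and $\sum_km_k(\omega,0)\le CL$.

Now let $r_0:=\delta/t\le1/4$. From

$$D_\varphi(x,h)=\int(1-|s-x|/h)_+\,d\nu(s)$$

we see that an interval of length $rt$ in $[t,\infty)$ has $\nu$-mass at most $2\omega_t(r)$. So we may take

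$$\omega(r)=8\omega_t(r)\ \text{ for }r\ge r_0,\qquad\omega(r)=8(r/r_0)\,\omega_t(r_0)\ \text{ for }r<r_0.$$

For $r<r_0$ we have $\ell(r)\le\ell(r_0)+\log(r_0/r)$, and thus $\omega(r)\ell(r)\le C\sqrt{r/r_0}\,\omega_t(r_0)\ell(r_0)$. The endpoints of the blocks decrease at least geometrically. Consequently $\sum_km_k(\omega,0)\le C\sum_km_k(\omega_t,\delta/t)$. $\square$

**4.3. Lower bound: Reduction to the Hilbert matrix.** The following argument is familiar from the study of triangular truncation [11].

**Lemma 4.** *Suppose that an $n\times n$ matrix has entries $M_{ij}\ge w$ for $i\le j$ and $M_{ij}\le-w$ for $i>j$, where $w>0$. Then its trace norm is at least $cwn\log(n+1)$.*

*Proof.* Pair it with the Toeplitz matrix $(1/(j-i+1/2))$, whose symbol has modulus $\pi$. All terms of the pairing are positive, and their sum is at least $cwn\log(n+1)$. $\square$

*Proof of the lower bound in Theorem 2.* Let $x\ge t$, $r\le1/4$ and $h=rt\ge\delta$, and suppose that $w:=D_\varphi(x,h)>0$. Put $f=-\varphi$ and $L=\varphi(\delta)/\delta$. On $[t/2,\infty)$ all slopes of $f$ lie in $[-L,0]$. Let $s$ be the mean of $f^{[1]}(x-h,x)$ and $f^{[1]}(x,x+h)$. For $h\le a,b\le t/2$, convexity gives

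$$f^{[1]}(x-a,x+b)-s=\frac{b\,u_b-a\,v_a}{a+b}\qquad\text{with }u_b,v_a\in[w/2,L].$$

Put $\lambda=4L/w\ge4$. This expression is at least $w/5$ if $b\ge\lambda a$, and at most $-w/5$ if $a\ge\lambda b$.

Let $n=\lfloor\log(1/(2r))/(2\log\lambda)\rfloor$. Then

$$w\log(n+1)\ge w\big(\ell(r)-2-\log\log\lambda\big)\ge w\ell(r)-4L.$$

If $n=0$, this already gives $\delta w\ell(r)\le4\Omega_\varphi(\delta)$. Otherwise let $\mu$ be uniform on the $\delta$-separated points $x-h\lambda^{2i-2}$ and $x+h\lambda^{2i-1}$, $1\le i\le n$. By Lemma 4,

$$\|f^{[1]}\|_{1,\mu}\ge cw\log(n+1)-L.$$

Lemma 1(b) and $\Omega_\varphi(\delta)\ge\delta L$ now yield $\delta w\ell(r)\le C\Omega_\varphi(\delta)$. $\square$

As a consequence, the estimates (2) already cover all cases in which the growth of $\varphi$ guarantees stability.

**Corollary 2.** *Let $\varphi\not\equiv0$ be a concave index function. All concave index functions between $\varphi$ and $2\varphi$ are stable if and only if there is $\lambda>1$ such that $\varphi(\lambda t)\le\lambda\varphi(t)/2$ for all $t>0$.*

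*Proof.* Sufficiency follows from (2). If the condition fails, choose $\lambda_j$ with $\log\log\lambda_j\ge4^j$, and then $t_j=\lambda_j\delta_j$ with $\varphi(t_j)>\lambda_j\varphi(\delta_j)/2$. The function

$$\psi(x)=\varphi(x)+\sum_{j\ge1}2^{-j}\varphi(t_j)\min(x/t_j,1)$$

lies between $\varphi$ and $2\varphi$, and $D_\psi(t_j,\delta_j)\ge2^{-j-1}\varphi(\delta_j)/\delta_j$. Theorem 2 gives $\Omega_\psi(\delta_j)\ge c2^j\psi(\delta_j)$. $\square$

## 5. OPTIMALITY OF THE UPPER BOUND

Let $\omega$ be a concave modulus of continuity, that is, a concave index function, normalized by $\omega(1)=1$. Denote by $\Phi_\omega$ the class of continuously differentiable concave index functions which are affine on $[1/2,\infty)$ and satisfy

$$\varphi'(0)\le1,\qquad|\varphi'(x)-\varphi'(y)|\le\omega(|x-y|).$$

**Theorem 3.** *For every such $\omega$ and every $\delta>0$,*

$$\sup_{\varphi\in\Phi_\omega}\Omega_\varphi(\delta)\asymp\delta\Big(1+\sum_km_k(\omega,\delta)\Big).$$

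*Proof.* For $\varphi\in\Phi_\omega$ we have $\omega_t(r)\le\omega(rt)$, and $\omega_t=0$ for $t\ge1$. So the upper bound follows from Theorem 2. The function $\varphi(x)=x$ gives the lower bound $\delta$. It remains to produce the sum of the numbers $m_k=m_k(\omega,\delta)$, of which only finitely many are nonzero.

*Choice of scales.* Let $k_0$ be a sufficiently large universal constant. Since $m_k\le\tau_{k+1}$, the blocks with $k<k_0$ contribute at most $C$. For every other block with $m_k>0$, choose $\rho_k\in\mathcal R_k$ such that $\rho_k\ge\delta$ and $\omega(\rho_k)\ell(\rho_k)\ge m_k/2$.

Call $k$ *large* if $\omega(\rho_k)>\ell(\rho_k)^{-1/2}$. If $k^*$ is the last large index, then

$$\sum_{k\le k^*-2}m_k\le2\tau_{k^*-1}\le C\sqrt{\tau_{k^*}}\le Cm_{k^*}.$$

Thus the terms up to $k^*$ sum to at most $C\max_km_k$. We select either a single index, or one residue class modulo 4 among the indices beyond the large ones. Unless $\sum m_k\le C$, this gives indices $k_0\le k_1<\dots<k_J$, with gaps at least 4, such that $k_2,\dots,k_J$ are not large and

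$$\sum_km_k\le C\Big(1+\sum_{j=1}^Jw_j\ell(r_j)\Big),\qquad r_j:=\rho_{k_j},\quad w_j:=\omega(r_j).\tag{9}$$

By concavity, $r_j\le w_j$. For $j\ge2$ the gaps imply $\ell(r_j)\ge2^{1/r_{j-1}}$, and hence

$$r_j\le w_j\le\ell(r_j)^{-1/2}\le r_{j-1}^4.\tag{10}$$

*Construction.* Let $n_j$ be the largest integer with $4^{2n_j+1}\le r_j^{-1/2}$. Then $\log n_j\ge\ell(r_j)-C$. Put $E_0=\{1/4\}$. Let $E_j$ consist of the *children*

$$z-4^{2i}r_j,\qquad z+4^{2i+1}r_j\qquad(1\le i\le n_j)$$

of the points $z\in E_{j-1}$. For each $z\in E_{j-1}$, a *bump of generation $j$* is the mass $w_j$ spread uniformly over $[z-r_j,z+r_j]$. Let $\nu$ be the sum of all bumps of generations $1,\dots,J$.

A child is within $\sqrt{r_j}$ of its parent. Since $r_1$ is small, (10) gives the following facts.

(i) All points and bumps lie in $(0,1/2)$. The set $E_j$ is $16r_j$-separated, so it has at most $1/r_j$ points.

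(ii) For $j\ge1$, the descendants of $z\in E_j$, and the bumps centered at $z$ or at its descendants, lie within $r_j$ of $z$.

(iii) A bump of generation $j$ is at distance at least $14r_j$ from all later bumps.

(iv) The generations after the $j$-th have total mass at most $2r_j^3\le w_j/100$.

Consider an interval of length $h$. By (iii), it meets bumps of at most one generation $j$ with $r_j\ge h$, and these contribute at most $hw_j/r_j\le\omega(h)$. By (i), it meets at most one bump of the first generation with $r_j<h$, which contributes at most $w_j\le\omega(h)$. By (iv), the later generations contribute at most $\omega(h)$ as well. So the interval has mass at most $3\omega(h)$. As $|\nu|\le2$, the function

$$\varphi(x)=\frac13\int\min(x,s)\,d\nu(s)$$

belongs to $\Phi_\omega$. Its divided difference is $(|\nu|-K_\nu)/3$.

*The trace norm.* Let $\mu$ be uniform on $E_J$, which is $\delta$-separated. For $z\in E_{j-1}$, let $E_J(z)$ be the set of its descendants in $E_J$. Divide this set into $2n_j$ groups of equal weight, according to the children of $z$. Let $\Pi_z,\Delta_z$ be the corresponding projections in (5).

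By (i)–(iii), the bump centered at $z$ is the only bump of generation at most $j$ which meets the convex hull of $E_J(z)$. The other bumps of these generations contribute a constant $s_z$ to $K_\nu$ on $E_J(z)^2$. By (iv), the later generations contribute at most $w_j/100$. Hence $K':=K_\nu-s_z-w_j/2$ satisfies $|K'|\le w_j$ on $E_J(z)^2$.

Let $x$ be in the $i$-th group on the left of $z$, and $y$ in the $i'$-th group on the right. The bump at $z$ contributes $w_j(y-z)/(y-x)$. By (ii), this is at least $3w_j/4$ if $i\le i'$, and at most $w_j/4$ if $i>i'$. So the means of $K'$ over these pairs of groups satisfy the hypothesis of Lemma 4 with $w=w_j/5$. Together with (5), this gives

$$\|\Delta_zK_\nu\Delta_z\|_{1,\mu}\ge\mu(E_J(z))\,w_j(c\log n_j-2)\ge c\,\mu(E_J(z))\,w_j\ell(r_j),$$

where we used that $k_0$ is large. All projections $\Delta_z$ are mutually orthogonal. By (4),

$$\|K_\nu\|_{1,\mu}\ge c\sum_jw_j\ell(r_j).\tag{11}$$

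Now (9) and Lemma 1(b) complete the proof. $\square$

Recall that $f$ is *operator Lipschitz* on $[0,1]$ if $\|f(S)-f(T)\|\le M\|S-T\|$ for some $M$ and all self-adjoint $S,T$ with spectra in $[0,1]$.

**Theorem 4.** *Let $\omega$ be a concave modulus of continuity with $\omega(1)=1$. The following are equivalent.*

(a) *Every concave $f\in C^1[0,1]$ with $|f'(x)-f'(y)|\le\omega(|x-y|)$ is operator Lipschitz on $[0,1]$.*

(b) *The series (3) converges.*

*If the series diverges, there is an unstable concave index function $\psi$ with $x\le\psi(x)\le2x$ and $|\psi'(x)-\psi'(y)|\le\omega(|x-y|)$.*

*Proof.* Assume (b), and put $\nu=-f''$. Convolve $\nu$ with the uniform distribution on $[-\varepsilon,0]$ and restrict it to $[0,1]$. This preserves the bound $\nu(J)\le\omega(|J|)$. Proposition 3, in the limit $\varepsilon\to0$, bounds $\|f^{[1]}\|_{1,\mu}$ uniformly over the weights on $[0,1]$. Lemma 1(a) gives (a).

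Suppose that the series diverges. Letting $\delta\to0$ in (9) and (11), we obtain $\varphi_j\in\Phi_\omega$ and weights $\mu_j$ on $(0,1)$ with $\|\varphi_j^{[1]}\|_{1,\mu_j}\ge4^j$. The function $\varphi=\sum_{j\ge1}2^{-j}\varphi_j$ belongs to $\Phi_\omega$. By (8) and Theorem 1(a),

$$2^{-j}(4^j-1)\le\mathcal B_{\mu_j}(\varphi^{[1]})\le C\big(1+\|\varphi^{[1]}\|_{1,\mu_j}\big).$$

So Lemma 1(b) shows that $\varphi$ is not operator Lipschitz on $[0,1]$. Finally, take $\psi(x)=x+\varphi(x)$. $\square$

Changing the sign of $f$ gives the same equivalence for convex functions.

**Example 1.** Let $\beta\ge0$, and let $\omega$ be a concave modulus which is comparable, for small $r$, to

$$\frac1{\log\log(1/r)\,(\log^*(1/r))^\beta}.$$

Then $m_k(\omega,0)$ is of the order $(k+2)^{-\beta}$. The conditions of Theorem 4 therefore hold exactly when $\beta>1$. For $\beta=0$, the lower bound of Theorem 2 is $O(\delta)$ throughout $\Phi_\omega$, whereas the worst modulus in this class is of the order $\delta\log^*(1/\delta)$. Thus the sum in Theorem 2 cannot be replaced by the maximum.

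## APPENDIX: AN ABSTRACT PRINCIPLE FOR STAIRCASES

A staircase is a weighted Hardy operator. Estimating the singular numbers of such operators by counting subintervals is a method of Edmunds, Evans and Harris [7]. Proposition 1 is also close in spirit to the majorizing measure criteria for orthogonal series of Paszkiewicz [15] and Bednorz [5]. The proof below uses only Carleman's inequality [9], which states that

$$\sum_n(s_1\cdots s_n)^{1/n}\le e\sum_ns_n\qquad\text{for all }s_n\ge0.$$

*Proof of Proposition 1.* A *segment* is a set of consecutive points of $X\cup Y$ in the order $\prec$. For a segment $Z$, let $H_Z$ be the restriction of $H$ to $Z\times Z$. If we cut $Z$ into an initial part $Z'$ and the remainder $Z''$, then

$$H_Z=H_{Z'}+H_{Z''}+1_{Z'\cap X}\otimes1_{Z''\cap Y}.$$

The last term has rectangle norm $\sqrt{\mu(Z'\cap X)\mu(Z''\cap Y)}$, which we call the *cost* of the cut. Let $h(Z)$ be the largest cost of a cut of $Z$. This quantity is at most $1$, increases with $Z$, and vanishes on singletons. If $h(Z)=0$, then $H_Z=0$.

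For $j\ge1$, let $n_j$ be the largest number of disjoint segments with $h>2^{-j}$. Take the shortest initial segment with $h>2^{-j}$, cut before and after its last point, and repeat on the remainder. In this way at most $2n_j$ cuts leave only pieces with $h\le2^{-j}$.

Perform these systems of cuts successively for $j=1,2,\dots$. A cut of stage $j$ is made inside a piece with $h\le2^{1-j}$, and after finitely many stages all pieces have $h=0$. Hence

$$\|H\|_{\square,\mu}\le4\sum_{j\ge1}2^{-j}n_j.$$

Let $s_1\ge s_2\ge\dots$ be the singular numbers of $H$. Suppose that $n\le n_j$, and choose $n$ disjoint segments $Z_i$ with cuts of cost greater than $2^{-j}$. Compress $H$ to the normalized indicators of the sets $Z_i'\cap X$ for the rows and $Z_i''\cap Y$ for the columns. The resulting $n\times n$ matrix is triangular, and its diagonal entries are these costs. Its determinant is at most $s_1\cdots s_n$. Therefore $(s_1\cdots s_n)^{1/n}>2^{-j}$, and

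$$\sum_j2^{-j}n_j=\sum_{n\ge1}\ \sum_{j:\,n_j\ge n}2^{-j}\le2\sum_n(s_1\cdots s_n)^{1/n}\le2e\|H\|_{1,\mu}.\qquad\square$$

## REFERENCES

[1] A. B. Aleksandrov and V. V. Peller. Operator Hölder–Zygmund functions. *Adv. Math.*, 224:910–966, 2010.

[2] A. B. Aleksandrov and V. V. Peller. Estimates of operator moduli of continuity. *J. Funct. Anal.*, 261:2741–2796, 2011. arXiv:1104.3553.

[3] A. B. Aleksandrov and V. V. Peller. Operator Lipschitz functions. *Russian Math. Surveys*, 71:605–702, 2016. arXiv:1611.01593.

[4] T. Ando. Comparison of norms $|||f(A)-f(B)|||$ and $|||f(|A-B|)|||$. *Math. Z.*, 197:403–409, 1988.

[5] W. Bednorz. The complete characterization of a.s. convergence of orthogonal series. *Ann. Probab.*, 41:1055–1071, 2013.

[6] M. Sh. Birman and M. Z. Solomyak. Estimates of singular numbers of integral operators. *Russian Math. Surveys*, 32(1):15–89, 1977.

[7] D. E. Edmunds, W. D. Evans, and D. J. Harris. Approximation numbers of certain Volterra integral operators. *J. London Math. Soc. (2)*, 37:471–489, 1988.

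[8] E. N. Gilbert and E. F. Moore. Variable-length binary encodings. *Bell System Tech. J.*, 38:933–967, 1959.

[9] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, second edition, 1952.

[10] T. Kato. Continuity of the map $S\mapsto|S|$ for linear operators. *Proc. Japan Acad.*, 49:157–160, 1973.

[11] S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.*, 34:43–68, 1970.

[12] P. Mathé and S. V. Pereverzev. Moduli of continuity for operator valued functions. *Numer. Funct. Anal. Optim.*, 23:623–631, 2002.

[13] P. Mathé and S. V. Pereverzev. Regularization of some linear ill-posed problems with discretized random noisy data. *Math. Comp.*, 75:1913–1929, 2006.

[14] F. Nazarov, S. Treil, and A. Volberg. The $Tb$-theorem on non-homogeneous spaces. *Acta Math.*, 190:151–239, 2003.

[15] A. Paszkiewicz. A complete characterization of coefficients of a.e. convergent orthogonal series and majorizing measures. *Invent. Math.*, 180:55–110, 2010.

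[16] V. V. Peller. Hankel operators in the theory of perturbations of unitary and self-adjoint operators. *Funct. Anal. Appl.*, 19:111–123, 1985.
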